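# A SHORT PROOF OF THE EXPECTED OPPORTUNITY COST GUARANTEE FOR TWO-STAGE SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chick (2003) showed that a two-stage procedure for selecting among independent normal systems, with unknown means and variances, keeps the expected opportunity cost below a prescribed level in every configuration. This note gives a shorter proof with the same constant. The proof compares the errors of the overall sample means with the $t$ statistics of the first stage, and needs no least favorable configuration, optimality condition or scaling lemma. It also covers a first stage of only two replications. With at least three first-stage replications, the same comparison gives a second bound that is sublinear in the number of systems.

## 1 INTRODUCTION

A selection procedure samples several simulated systems and recommends one of them. Its opportunity cost is the amount by which the mean of the recommended system falls short of the largest mean. A frequentist guarantee bounds the expectation of this cost, whatever the unknown parameters may be.

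When variances are unknown, the usual tool is the two-stage scheme of Stein (1945), which is analyzed by conditioning on first-stage sample variances. Dudewicz and Dalal (1975) adapted it to selection, using weighted means whose errors are exactly scaled Student variables. Rinott (1978) obtained a probability of correct selection guarantee with ordinary means. His constant can also be written in terms of the difference of two Student variables (see Jacobovic and Zuk 2017, Equation (4.5)).

Chick (2003) proved an expected opportunity cost guarantee for the same type of allocation. His proof splits the cost into pairwise losses and uses Rinott's argument to bound each loss by a normal probability averaged over two chi-squared variables. It then characterizes the least favorable difference of means and shows how that difference scales with the allocation constant. Chick and Wu (2005) give two procedures with such guarantees, and Chick, Li, and Hong (2026) build on one of them. For bounded outcomes and fixed sample sizes, Manski and Tetenov (2015) bound the same loss both by a pairwise sum and by the largest estimation error.

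This note proves Chick's guarantee, for independent normal output and with his constant, from one variance inequality. Two ideas are inherited: conditioning, from Stein and Rinott, and pairwise comparison, from Chick, in the form used by Manski and Tetenov. The simplification is to use the first-stage $t$ statistics themselves as the benchmark. Their distribution is known and free of the parameters, so the proof has nothing to standardize, integrate or optimize.

The result is a shortening of the known argument rather than an unrelated one. The comparison is made with the 2003 text, since the proofs in Chick and Wu (2005) and Chick, Li, and Hong (2026) were not available for inspection. No priority is claimed for the supplementary results of Section 4.

## 2 THE SELECTION PROCEDURE AND ITS OPPORTUNITY COST

This section fixes the model, the procedure and the one classical fact that is used.

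### 2.1 Setup

There are $k\ge2$ systems. The outputs $X_{i,j}$, for $i=1,\dots,k$ and $j=1,2,\dots$, are mutually independent, and $X_{i,j}$ is normal with mean $\mu_i$ and variance $\sigma_i^2>0$. Let $b$ be a system with the largest mean, with ties allowed, and put $\delta_i=\mu_b-\mu_i$. If system $D$ is selected, the opportunity cost is $OC=\delta_D$, so

$$E[OC]=\sum_{i}\delta_i\,P(D=i).\tag{1}$$

**Procedure $OC_f$** (Chick 2003)

1. Choose a first-stage size $n_0\ge2$ and a constant $g>0$. (Chick takes $n_0\ge3$.)
2. Run each system $n_0$ times, and compute its sample mean $\bar X_i$ and its sample variance $S_i^2$, with divisor $\nu=n_0-1$.
3. Continue until system $i$ has been run $N_i=\max\{n_0,\lceil g^2S_i^2\rceil\}$ times in all.
4. Select a system $D$ with the largest overall sample mean $\bar{\bar X}_i$.

Write $S=(S_1,\dots,S_k)$, and let $\varepsilon_i=\bar{\bar X}_i-\mu_i$ be the error of the overall mean.

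### 2.2 First-Stage Statistics

For a normal sample, $\bar X_i$ and $S_i^2$ are independent, and $\nu S_i^2/\sigma_i^2$ has the $\chi^2_\nu$ distribution (Casella and Berger 2002, Theorem 5.3.1). The statistics

$$T_i=\frac{\sqrt{n_0}\,(\bar X_i-\mu_i)}{S_i},\qquad i=1,\dots,k,$$

are therefore independent Student variables with $\nu$ degrees of freedom, and

$$c=\sup_{t>0}\;t\,P(T_1-T_2\ge t)\tag{2}$$

depends only on $n_0$. Section 3.2 checks that $c$ is finite and equals Chick's constant.

## 3 ANALYSIS

This section proves the guarantee, matches its constant with the original one, and applies it to existing procedures.

### 3.1 The Opportunity Cost Bound

**Theorem 1** *Suppose the outputs are independent and normal, $k\ge2$, $n_0\ge2$ and $g>0$. For all means and all positive variances, Procedure $OC_f$ satisfies*

$$E[OC]\le\frac{(k-1)\,c}{g}.$$

*In particular, for any $\Delta>0$, the choice $g=(k-1)c/\Delta$ guarantees $E[OC]\le\Delta$.*

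**Proof:** The vector $S$ fixes the $N_i$, and it is independent of the first-stage means and all later output. Given $S$, each of the vectors $(\varepsilon_i)$ and $(T_i/g)$ therefore has independent centered normal coordinates, and

$$\operatorname{Var}(\varepsilon_i\mid S)=\frac{\sigma_i^2}{N_i}\le\frac{\sigma_i^2}{g^2S_i^2}=\operatorname{Var}(T_i/g\mid S).\tag{3}$$

A system with $\delta_i>0$ can be selected only if $\varepsilon_i-\varepsilon_b\ge\delta_i$. Raising the variance of a centered normal variable raises its chance of exceeding a positive level. Applying this given $S$, and then averaging over $S$, yields

$$P(D=i)\le P(\varepsilon_i-\varepsilon_b\ge\delta_i)\le P(T_i-T_b\ge g\delta_i)\le\frac{c}{g\delta_i},$$

where the last step is the definition of $c$. The sum (1) thus has at most $k-1$ nonzero terms, each at most $c/g$. □

### 3.2 The Value of $g$

It remains to confirm that Theorem 1 requires no more sampling than the original guarantee. Put $Y_i=\nu S_i^2/\sigma_i^2$. Given $S$, the difference $T_1-T_2$ is centered normal with variance $\nu/Y_1+\nu/Y_2$. With $\Phi$ the standard normal distribution function,

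$$t\,P(T_1-T_2\ge t)=E\left[t\,\Phi\!\left(\frac{-t}{(\nu/Y_1+\nu/Y_2)^{1/2}}\right)\right].\tag{4}$$

The right side is the function whose maximum Chick (2003) estimates in his Table 1. His rule multiplies that maximum by $(k-1)/\Delta$, so the two values of $g$ coincide. For instance, the table gives $c\approx0.2602$ when $n_0=10$.

For $n_0\ge3$, Markov's inequality gives $c\le E|T_1-T_2|<\infty$. For $n_0=2$, the difference $T_1-T_2$ is Cauchy with scale 2, so

$$c=\sup_{t>0}\frac{t}{\pi}\arctan\frac2t=\frac2\pi .$$

This supremum is not attained. The pairwise bound then has no least favorable difference of means, but Theorem 1 still applies, with $g=2(k-1)/(\pi\Delta)$.

### 3.3 Consequences for Existing Procedures

The proof uses only that each $N_i$ is a function of $S$ with $N_i\ge\max\{n_0,g^2S_i^2\}$, and that the largest overall mean is selected.

Rinott's procedure, with constant $h>0$ and indifference parameter $\delta^*$, has this form with $g=h/\delta^*$. For independent normal output it therefore satisfies $E[OC]\le(k-1)c\,\delta^*/h$ in every configuration. The same reasoning covers Procedure $S$ of Nelson and Banerjee (2001), which Chick treats as this allocation with another value of $g$. These are Lemmas 2 and 3 of Chick (2003).

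## 4 TIGHTNESS OF THE BOUND

This section is not needed for Theorem 1. It keeps the model of Section 2 and examines how much the bound gives away.

### 4.1 Two Systems

Chick (2003, Section 5.1) observed in simulations that the bound for two systems becomes tight as the variances grow. The constant is in fact exact.

**Proposition 2** *For $k=2$, $n_0\ge2$ and $g>0$, the supremum of $E[OC]$ for Procedure $OC_f$, over all means and positive variances, is $c/g$.*

**Proof:** Fix $t>0$. Let the means differ by $\delta=t/g$, and let both variances equal $\sigma^2$. Conditioning on $S$ gives

$$E[OC]=E\left[\delta\,\Phi\!\left(\frac{-\delta}{(\sigma^2/N_1+\sigma^2/N_2)^{1/2}}\right)\right].$$

Write $S_i^2=\sigma^2Y_i/\nu$, where the law of $(Y_1,Y_2)$ does not depend on $\sigma$. For fixed $Y_i>0$, we have $\sigma^2/N_i\to\nu/(g^2Y_i)$ as $\sigma\to\infty$. By bounded convergence and (4), $E[OC]\to t\,P(T_1-T_2\ge t)/g$. Taking the supremum over $t$ gives the lower bound, and Theorem 1 gives the upper bound. □

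### 4.2 Many Systems

For large $k$ the factor $k-1$ is wasteful. Inequality (3) gives a better bound when it is combined with the largest-error inequality used by Manski and Tetenov (2015, proof of Proposition 2).

**Proposition 3** *Let $k\ge2$, $n_0\ge3$, $g>0$ and $m=E[\max_{i\le k}T_i]$. For all means and positive variances, Procedure $OC_f$ satisfies $E[OC]\le m/g$. For fixed $n_0$, $m=O(k^{1/\nu})$.*

**Proof:** Since $\bar{\bar X}_D\ge\bar{\bar X}_b$, we have $OC\le\max_i\varepsilon_i-\varepsilon_b$. The errors are integrable, because their conditional variances are at most $\sigma_i^2/n_0$, and $E[\varepsilon_b]=0$.

By (3), given $S$, the vector $(T_i/g)$ is distributed as $(\varepsilon_i)$ plus an independent centered normal vector. The maximum is a convex function, so Jensen's inequality gives

$$E[\max_i\varepsilon_i\mid S]\le E[\max_iT_i\mid S]/g.$$

The $T_i$ are integrable since $\nu\ge2$, and averaging over $S$ proves the bound.

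Finally, $P(T_1>t)\le At^{-\nu}$ for all $t>0$, with $A$ depending only on $\nu$. Hence

$$m\le\int_0^\infty\min\{1,kAt^{-\nu}\}\,dt=\frac{\nu}{\nu-1}\,(kA)^{1/\nu}.\qquad\square$$

For $n_0\ge3$ one may therefore take $g=\min\{(k-1)c,\,m\}/\Delta$. As an example, let $n_0=10$ and $k=100$. Then $(k-1)c\approx25.8$. On the other hand, $E[T_1^4]=243/35$, so Jensen's inequality and symmetry give $m\le(kE[T_1^4]/2)^{1/4}<4.32$.

## 5 CONCLUSIONS

Given the sample variances, the error of each overall mean is normal and no more variable than the first-stage $t$ statistic divided by $g$. For independent normal output, this comparison and a sum over the inferior systems prove Chick's guarantee with its original constant, for every $k\ge2$ and $n_0\ge2$. The constant is exact for two systems. The note does not determine the exact worst case for $k>2$, nor whether it is a slippage configuration.
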